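# The Right Amount of Correlation: Optimal Couplings for Monte Carlo Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mattei and Frellsen (2022) proved that negative dependence between importance weights tightens variational bounds, and asked what the right amount of correlation is. We answer this question for every number of samples $K\ge3$ and for a class of weight distributions that includes the log-normal, gamma and inverse gamma laws. We find a joint law and coefficients that maximise the bound. The resulting estimate has an explicit distribution and is the smallest possible in the convex order. In particular, the lower bound of Bernard, Jiang and Wang (2014) on sums with given marginals is attained for these laws. The proof turns the construction of random variables with constant sum into a martingale transport problem with a barrier. We also establish two sharp limits on the benefits of dependence. For arbitrary weights, independent sampling obtains at least a fraction $1-(1-1/K)^{K-1}$ of the improvement that any coupling brings over the one-sample bound. For regularly varying weights with tail index between one and two, no coupling reduces the variational gap asymptotically by more than an explicit constant factor.

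## 1. Introduction

The likelihood of a latent variable model is an integral that can rarely be computed. A standard remedy is to estimate it by an average of $K$ importance weights and to maximise the expected logarithm of this average. This lower bound on the log-likelihood is called a *Monte Carlo objective* (MCO). Burda, Grosse and Salakhutdinov (2016) showed that it increases with $K$ when the weights are independent and identically distributed (i.i.d.).

The weights need not be independent. Antithetic, stratified and learned joint proposals can all give tighter bounds (Domke and Sheldon, 2019; Huang et al., 2019). Mattei and Frellsen (2022) gave a non-asymptotic explanation: with the marginals fixed, the bound increases when the joint law of the weights decreases in the supermodular order. Their paper ends with two questions. One concerns the "right amount of correlation", and the other the choice of non-uniform coefficients for weights that are not exchangeable.

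The supermodular order cannot settle these questions. For continuous marginals and $K\ge3$ it has no smallest element, since such an element would make every pair of weights countermonotonic. Nor does it say how much there is to gain. We therefore study the optimisation problem directly: *among all ways of coupling and averaging $K$ weights with a given distribution, which gives the tightest bound, and how far behind is independent sampling?*

### 1.1. Contributions and organisation

Section 2 sets up the problem, reviews earlier work, and describes a candidate coupling that comes from risk theory. We then prove three results.

- In Section 3 we show that this coupling exists and is optimal for all $K\ge3$ when the weights have a right-skewed unimodal density (Theorem 1). Optimality holds jointly over couplings and coefficients, and for all convex losses at once. This is our main result.
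- In Section 4 we drop all shape assumptions and find the exact worst-case fraction of the possible improvement that independent sampling retains (Theorem 2).
- In Section 5 we show that the value of dependence changes sharply when the variance of the weights becomes infinite (Theorem 3).

The longer proofs are in the appendices.

## 2. Monte Carlo objectives with a fixed marginal

### 2.1. Setting and notations

Let $F$ be the distribution function of a weight $w=p(\mathbf x,\mathbf z)/q(\mathbf z)$, where $\mathbf z\sim q$. We assume throughout that $w>0$, $\mu=\mathbb E[w]<\infty$ and $\mathbb E|\log w|<\infty$. Let $\mathcal Q_K(F)$ be the set of laws of vectors $\mathbf w=(w_1,\dots,w_K)$ whose marginals all equal $F$. For deterministic coefficients $\boldsymbol\alpha$ in the simplex $\Delta_K$, put

$$\mathcal L_{\boldsymbol\alpha}(Q)=\mathbb E_Q[\log(\boldsymbol\alpha^T\mathbf w)],\qquad \mathcal L_K^*=\sup_{Q\in\mathcal Q_K(F),\ \boldsymbol\alpha\in\Delta_K}\mathcal L_{\boldsymbol\alpha}(Q).$$

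We write $\mathcal L_K(Q)$ when the coefficients are uniform, and $\mathcal L_K^{\rm iid}$ when the weights are also independent. The corresponding gaps are $\mathcal G_K^*=\log\mu-\mathcal L_K^*$ and $\mathcal G_K^{\rm iid}=\log\mu-\mathcal L_K^{\rm iid}$.

Every $Q\in\mathcal Q_K(F)$ comes from a joint proposal with marginals $q$: draw $\mathbf w$, and then draw each $\mathbf z_k$ from $q$ conditionally on having weight $w_k$. So $\mathcal L_K^*$ is also the best bound over such proposals.

For finite measures or random variables, $\lambda\preceq_{\rm CX}\nu$ means that $\int\phi\,d\lambda\le\int\phi\,d\nu$ for every convex $\phi$. When masses and means agree, it suffices to test the functions $(\cdot-u)_+$ (Shaked and Shanthikumar, 2007, Section 3.A). We abbreviate

$$r=K-1,\qquad N=r^2.$$

### 2.2. A brief history of extreme negative dependence

For $K=2$, it is classical that the countermonotonic coupling minimises the sum in the convex order. For larger $K$, the central notion is the following.

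**Definition 1 (mixability).** A finite measure on $\mathbb R$ is *mixable around $c$* if, once normalised, it is the common marginal of $K$ random variables whose average equals $c$ almost surely.

This property is usually called complete mixability. By randomly permuting the coordinates, it is enough that the *average* of the $K$ marginals be the given law. On a compact interval, the probability measures that are mixable around $c$ form a convex and weakly compact set. Mixtures of such measures are therefore mixable around $c$.

We will use the following result.

**Theorem A (Wang and Wang, 2011).** *A law on $[a,b]$ with a nonincreasing density and with mean $c\ge a+(b-a)/K$ is mixable around $c$.*

Wang and Wang deduced from it the convex minimum of a sum with monotone marginal densities. Bernard, Jiang and Wang (2014) extended the corresponding lower bound to general marginals. They showed that it is attained provided that a certain function is monotone and that the central part of the marginal is mixable.

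Mixability is the difficult condition. Apart from monotone densities, the standard criteria cover symmetric unimodal densities (Rüschendorf and Uckelmann, 2002), concave densities (Puccetti, Wang and Wang, 2012), and densities with a large enough lower bound (Puccetti, Wang and Wang, 2013). The unimodal case is among the open questions surveyed by Wang (2015). To our knowledge, attainment of the lower bound had not been proved for the log-normal family, which is a standard model for importance weights in high dimension (Daudel et al., 2023).

In the Monte Carlo literature, recent work on choosing couplings mostly measures their quality by variance (Branchini and Elvira, 2024; Farell, 2026). Results for general convex losses, such as those of Mattei and Garreau (2025), take the joint law as given.

### 2.3. Warm-up: a candidate coupling

Let $K\ge3$, and suppose that $F$ has a continuous positive density $f$ on $(0,\infty)$. The idea of Wang and Wang (2011) is to offset each very large weight by $K-1$ very small ones. For $0<t\le1/K$, define

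$$a(t)=F^{-1}(rt),\qquad b(t)=F^{-1}(1-t),\qquad h(t)=\frac{r\,a(t)+b(t)}{K}.$$

For $t<1/K$, let $M(t)=\mathbb E[w\mid a(t)\le w\le b(t)]$. Changing variables shows that $M(t)$ is the average of $h$ over $[t,1/K]$. Hence

$$h'(t)=\frac1K\left(\frac{N}{f(a(t))}-\frac1{f(b(t))}\right),\qquad M'(t)=\frac{K\,(M(t)-h(t))}{1-Kt}.\tag{1}$$

We have $h(0+)=\infty$ and $M(0+)=\mu$. Also $h'(1/K)>0$, so $h<M$ just below $1/K$. There is thus a first point $t_*\in(0,1/K)$ at which $h=M$. Write

$$a_*=a(t_*),\qquad b_*=b(t_*),\qquad c_*=h(t_*)=M(t_*).$$

Suppose that $f$ restricted to $[a_*,b_*]$ is mixable around $c_*$. We can then define $Q^*$ as follows.

- With probability $Kt_*$, draw $t$ uniformly in $(0,t_*)$. Set one uniformly chosen weight to $b(t)$ and all the others to $a(t)$.
- Otherwise, draw a vector whose marginals are $F$ conditioned on $[a_*,b_*]$ and whose average is exactly $c_*$.

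Then $Q^*\in\mathcal Q_K(F)$. Under $Q^*$, the average of the weights has the law of

$$R_K^*=h\big(\min(U/K,\,t_*)\big),\qquad U\text{ uniform on }(0,1).$$

For uniform coefficients, the next proposition is the conditional optimality result of Bernard, Jiang and Wang (2014). We give a proof that also covers non-uniform ones.

**Proposition 1.** *If $h$ is strictly decreasing on $(0,t_*]$, then $R_K^*\preceq_{\rm CX}\boldsymbol\alpha^T\mathbf w$ for all $\boldsymbol\alpha\in\Delta_K$ and all $\mathbf w\sim Q\in\mathcal Q_K(F)$.*

*Proof.* Put $R=\boldsymbol\alpha^T\mathbf w$. Both $R$ and $R_K^*$ have mean $\mu$. If $u\le c_*$, then $\mathbb E(R_K^*-u)_+=\mu-u\le\mathbb E(R-u)_+$.

If $u>c_*$, write $u=h(t)$ with $t<t_*$. The probability space is nonatomic, so we can choose an event $E$ of probability $Kt$ containing all the events $\{w_k>b(t)\}$. For each $k$, the part of $E$ outside $\{w_k>b(t)\}$ has probability $rt$. Therefore

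$$\mathbb E[w_k\mathbf 1_E]\ge\int_{1-t}^1F^{-1}+\int_0^{rt}F^{-1}=K\int_0^th.$$

It follows that

$$\mathbb E(R-u)_+\ge\mathbb E[(R-u)\mathbf 1_E]\ge K\int_0^t(h-u)=\mathbb E(R_K^*-u)_+.\qquad\square$$

## 3. The tightest possible bound

### 3.1. Skewed weights

For a positive $C^1$ density $f$ on $(0,\infty)$, write $\psi(x)=-xf'(x)/f(x)$.

**Definition 2 (skewed density).** We call $f$ *skewed* if there is $m>0$ such that:

- **(S1)** the function $\kappa(x)=-\dfrac{(\log f)'(x)}{x-m}$ is positive and nonincreasing on $(0,\infty)\setminus\{m\}$;
- **(S2)** the function $\psi$ is nondecreasing on $(m,\infty)$.

A skewed density is unimodal with mode $m$. For a Gaussian shape $\kappa$ is constant, so (S1) says that the density becomes flatter, relative to a Gaussian, as one moves to the right. Condition (S2) holds whenever $\log w$ has a log-concave density.

**Example 1 (the usual models are skewed).** Suppose that $\psi$ is increasing and concave, and vanishes at some $m>0$. Then $\psi(x)/(x-m)$ is positive and nonincreasing, and so is $\kappa(x)=\psi(x)/(x(x-m))$. This covers the following laws.

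| Law | $f(x)$ proportional to | $\psi(x)$ |
|---|---|---|
| log-normal | $x^{-1}e^{-(\log x-\beta)^2/2\sigma^2}$ | $1+(\log x-\beta)/\sigma^2$ |
| gamma, $\theta>1$ | $x^{\theta-1}e^{-\beta x}$ | $1-\theta+\beta x$ |
| inverse gamma, $\theta>1$ | $x^{-\theta-1}e^{-\beta/x}$ | $1+\theta-\beta/x$ |
| generalised inverse Gaussian | $x^{\theta-1}e^{-\beta x-\beta'/x}$ | $1-\theta+\beta x-\beta'/x$ |
| Fréchet, $\theta>1$ | $x^{-\theta-1}e^{-\beta x^{-\theta}}$ | $1+\theta-\beta\theta x^{-\theta}$ |

Gamma laws with $\theta\le1$ have decreasing densities, which is the case solved by Wang and Wang (2011).

### 3.2. The optimal coupling and coefficients

**Theorem 1 (the right amount of correlation).** *Let $K\ge3$, and let $F$ have a skewed density and a finite mean. Then $h$ is strictly decreasing on $(0,t_*]$, and $f$ restricted to $[a_*,b_*]$ is mixable around $c_*$. Consequently $Q^*$ exists, and*

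$$R_K^*\preceq_{\rm CX}\boldsymbol\alpha^T\mathbf w\qquad\text{for all }\boldsymbol\alpha\in\Delta_K\text{ and all }\mathbf w\sim Q\in\mathcal Q_K(F).$$

*In particular,*

$$\mathcal L_K^*=\mathcal L_K(Q^*)=K\int_0^{t_*}\log h(t)\,dt+(1-Kt_*)\log c_*.$$

The proof is in Appendix A, and its main tool is in the next subsection.

The optimal estimate equals the constant $c_*$ with probability $1-Kt_*$ and is never smaller. All its randomness comes from weights that are too large to be offset. The theorem also has the following consequences.

- Once the coupling is free, non-uniform coefficients bring nothing, even among non-exchangeable couplings.
- Setting one coefficient to zero gives $R_{K+1}^*\preceq_{\rm CX}R_K^*$. Sample monotonicity thus holds at the optimum.
- The same coupling minimises the variance, every $L^p$ error with $p\ge1$, and the expected shortfall at every level.

### 3.3. From martingales to constant sums

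To prove mixability, we cut a unimodal density into nonincreasing pieces to which Theorem A applies. Place the mean at the origin. A nonincreasing piece that starts at $-\sqrt s$ is a mixture of indicators of intervals $[-\sqrt s,V)$, with $V$ random. The piece is centred exactly when $\mathbb E[V^2]=s$, and Theorem A then applies if $V^2\le Ns$.

So, after squaring, the points where the density rises must be sent to the points where it falls by a *martingale that never multiplies its value by more than $N$*. The left-curtain coupling is suited to this task, because it spreads the small starting values as little as possible.

**Theorem B (Beiglböck and Juillet, 2016, Section 4).** *All measures below are finite and compactly supported on $\mathbb R$.*

1. *If $\int\phi\,d\lambda'\le\int\phi\,d\nu'$ for every nonnegative convex $\phi$, then $\lambda'\preceq_{\rm CX}\eta$ for some measure $\eta\le\nu'$.*
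2. *If $\lambda\preceq_{\rm CX}\nu$ are probability measures, there are $X\sim\lambda$ and $Y\sim\nu$ with $\mathbb E[Y\mid X]=X$ and the following property. For every $s$ and every $\eta\le\nu$ such that $\lambda|_{(-\infty,s]}\preceq_{\rm CX}\eta$, we have $\mathbb P(X\le s,\,Y\in\cdot\,)\preceq_{\rm CX}\eta$.*

This gives a mixability criterion that applies to unimodal densities beyond the skewed ones.

**Proposition 2 (mixability of unimodal densities).** *Let $g\ge0$ be bounded and compactly supported, with $\int g>0$ and $\int tg(t)\,dt=0$. Assume that $g$ is unimodal with mode $-\sqrt{s_m}<0$, and continuous at every point of $[-\sqrt{s_m},0]$. Let $g_\pm(s)=g(\pm\sqrt s)$, taken right-continuous. Suppose that:*

**(a)** *$\int_0^u(g_--g_+)\ge0$ for all $u\ge0$;*

**(b)** *whenever $s>s_m$ and $g_+(Ns)>0$, we have $g_-(s)\ge g_+(Ns)$ and*

$$\int_u^{s}\big(g_-(v)-g_-(s)\big)\,dv\le\int_u^{Ns}\big(g_+(v)-g_+(Ns)\big)\,dv\qquad\text{for all }0\le u<s.\tag{2}$$

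*Then $g$ is mixable around $0$.*

*Proof.* Normalise $g$ so that $g_-(s_m)=1$. Define measures on $(0,\infty)$ by

$$\lambda(s,\infty)=g_-(s\vee s_m),\qquad\nu_+(s,\infty)=g_+(s),\qquad\nu_-(s,\infty)=1-g_-(s\wedge s_m).$$

Both $\lambda$ and $\nu=\nu_++\nu_-$ are probability measures, and

$$\nu(s,\infty)-\lambda(s,\infty)=g_+(s)-g_-(s).\tag{3}$$

Since $\int_0^\infty(g_+-g_-)=2\int tg(t)\,dt=0$, they have the same mean. By (3) and (a), $\lambda\preceq_{\rm CX}\nu$.

*Step 1: a truncated comparison.* We claim that, for every $s>0$ and every nonnegative convex $\phi$,

$$\int_{[0,s]}\phi\,d\lambda\le\int_{[0,Ns]}\phi\,d\nu.\tag{4}$$

If $s\le s_m$, the left side vanishes. If $s>s_m$ and $g_+(Ns)=0$, the right side is $\int\phi\,d\nu$, and (4) follows from the convex order.

In the remaining case, approximate $\phi$ on $[0,Ns]$ by piecewise linear interpolation. It then suffices to test the functions $1$, $(u-\cdot)_+$ and $(\cdot-u)_+$, with $u\in[0,Ns]$.

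- For $\phi=1$, inequality (4) reads $g_-(s)\ge g_+(Ns)$.
- For $\phi=(u-\cdot)_+$, the right side is again $\int\phi\,d\nu$.
- For $\phi=(\cdot-u)_+$ with $u\ge s$, the left side vanishes.
- For $\phi=(\cdot-u)_+$ with $u<s$, the two sides are $\int_u^s(\lambda(v,\infty)-g_-(s))\,dv$ and $\int_u^{Ns}(\nu(v,\infty)-g_+(Ns))\,dv$. By (3), the inequality between them is (2).

*Step 2: the barrier.* Take $(X,Y)$ from Theorem B(2). By (4) and Theorem B(1), there is $\eta\le\nu|_{[0,Ns]}$ with $\lambda|_{[0,s]}\preceq_{\rm CX}\eta$. Hence $\mathbb P(X\le s,\,Y\in\cdot\,)\preceq_{\rm CX}\eta$. Testing $(\cdot-Ns)_+$ gives $\mathbb P(X\le s,\,Y>Ns)=0$. Letting $s$ range over the rationals, we get $Y\le NX$ almost surely.

*Step 3: the pieces.* Given $(X,Y)$, let $V=\pm\sqrt Y$ with probabilities $(d\nu_\pm/d\nu)(Y)$. Almost surely,

$$-\sqrt X<-\sqrt{s_m}\le V\le r\sqrt X.$$

Define $p_s(t)=\mathbb P(-\sqrt s\le t<V\mid X=s)$. For $\lambda$-almost every $s$, this function is supported on $[-\sqrt s,r\sqrt s]$, is nonincreasing there, and satisfies

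$$\int t\,p_s(t)\,dt=\tfrac12\,\mathbb E[Y-s\mid X=s]=0.$$

By Theorem A, it is mixable around $0$.

Finally, $\int p_s(t)\,\lambda(ds)=\mathbb P(-\sqrt X\le t<V)$. For almost every $t$, this equals:

- $\lambda(t^2,\infty)$ if $t<-\sqrt{s_m}$;
- $g(0)+\nu_-(0,t^2)$ if $-\sqrt{s_m}<t<0$;
- $\nu_+(t^2,\infty)$ if $t>0$.

Each of these is $g(t)$. So $g$ is a mixture of measures that are mixable around $0$. $\square$

## 4. Independence obtains at least half of the improvement

We now compare arbitrary couplings with independent sampling. No density is needed, and the marginals may differ.

**Theorem 2 (the price of independence).** *Let $K\ge2$. Let $Q$ be any joint law of positive integrable weights with $\mathbb E|\log w_k|<\infty$ for all $k$. Let $F$ be the average of its marginals, and let $\mathcal L_1=\frac1K\sum_k\mathbb E[\log w_k]$. Then*

$$\mathcal L_K^{\rm iid}-\mathcal L_1\ \ge\ \rho_K\big(\mathcal L_K(Q)-\mathcal L_1\big),\qquad\rho_K=1-\Big(1-\frac1K\Big)^{K-1}.$$

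*For each $K$ the constant is the best possible, even for exchangeable weights.*

The constant increases from $\rho_2=1/2$ to $1-1/e$. The limit is familiar from the correlation gap of monotone submodular functions (Agrawal et al., 2012). That result measures improvement from the value of the empty sample, which is $-\infty$ here. Theorem 2 measures it from the one-sample bound.

We use an inequality from the literature on means, associated with Janous, Kuczma and Klamkin (see Wen and Wang, 2006). A proof is included in Appendix B.

**Lemma 1.** *For $x_1,\dots,x_K\ge0$,*

$$\Big(\frac1K\sum_kx_k\Big)^K\le\rho_K\prod_kx_k+(1-\rho_K)\,\frac1K\sum_kx_k^K.$$

*Proof of Theorem 2.* Let $R$ be the average of the weights under $Q$. Let $R'$ be the average of $K$ independent copies of $w\sim F$. Fix $s>0$ and put $x_k=e^{-sw_k/K}$. Jensen's inequality and Lemma 1 give

$$\mathbb E e^{-sR'}=\Big(\mathbb E\,\frac1K\sum_kx_k\Big)^K\le\mathbb E\Big(\frac1K\sum_kx_k\Big)^K\le\rho_K\,\mathbb Ee^{-sR}+(1-\rho_K)\,\mathbb Ee^{-sw}.$$

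Now use the identity

$$\log x=\int_0^\infty\big(e^{-s}-e^{-sx}\big)\frac{ds}s.\tag{5}$$

For each $x$ the integrand has constant sign, so Fubini's theorem applies. We obtain $\mathcal L_K^{\rm iid}\ge\rho_K\mathcal L_K(Q)+(1-\rho_K)\mathcal L_1$, which is the claim.

For sharpness, let one uniformly chosen weight equal $1$ and all the others equal $\varepsilon$. As $\varepsilon\to0$,

$$\mathcal L_K(Q)=O(1),\qquad\mathcal L_1=(1-1/K)\log\varepsilon,\qquad\mathcal L_K^{\rm iid}=(1-1/K)^K\log\varepsilon+O(1).$$

The ratio of the two improvements tends to $\rho_K$. $\square$

## 5. Does correlation help when the variance is infinite?

Theorem 2 compares improvements over the one-sample bound. The remaining *gaps* can still be of very different sizes, and Theorem 1 lets us say when this happens. Write $\bar F=1-F$.

**Theorem 3 (a transition at infinite variance).** *Let $K\to\infty$ with $F$ fixed.*

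1. *If $F$ has a skewed density and finite variance, then $\mathcal G_K^*/\mathcal G_K^{\rm iid}\to0$. For log-normal weights with $\operatorname{Var}(\log w)=\sigma^2$,*
$$\log\mathcal G_K^*\sim-\frac{(\log K)^2}{2\sigma^2}.$$

2. *If $\bar F$ is regularly varying with index $-\theta$, where $1<\theta<2$, then*
$$\liminf_{K\to\infty}\frac{\mathcal G_K^*}{\mathcal G_K^{\rm iid}}\ \ge\ \frac{\sin(\pi(\theta-1))}{\pi\theta(\theta-1)}.$$
*If $F$ also has a skewed density, the ratio converges to this constant.*

The proof is in Appendix B. For log-normal weights, the best coupling makes the gap decay faster than any power of $K$. In the second regime, no coupling changes the rate at all.

The second regime is relevant in practice. For a variational autoencoder trained on MNIST, Mattei and Frellsen (2022) computed the Pareto diagnostic $\hat k$, which estimates $1/\theta$. They found it to exceed $0.5$ for most digits. When $1/\theta=0.7$, the constant in Theorem 3 is about $0.51$. For such weights and large $K$, even a perfectly designed joint proposal can at best roughly halve the gap.

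## 6. Conclusion

For identically distributed weights with a skewed density, both questions raised by Mattei and Frellsen (2022) have an exact answer. The coefficients should be uniform. The coupling should offset the largest weights by the smallest ones and make the average constant everywhere else.

The coupling $Q^*$ depends on the law of the weights, and hence on the likelihood being estimated. It is therefore a benchmark for joint proposals and not a practical sampler. The limits in Theorems 2 and 3 apply all the more to samplers that lack this knowledge. For heavy-tailed weights, they show that a better rate cannot come from the coupling alone.

Theorem 1 needs some assumption on the marginal. For instance, three variables that are each uniform on $\{1,2\}$ cannot have a constant sum. We have not characterised the marginals for which the conclusion holds. We also leave open the exact optimum for unequal marginals, and for coefficients that depend on the samples.

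## Appendix A. Proof of Theorem 1

By Proposition 1, it suffices to prove that $h$ decreases and that the central part of $f$ is mixable. Recall that $r\ge2$ and $N\ge4$.

### A.1. The density in squared coordinates

Fix a centre $c>m$. Put $s_m=(c-m)^2$, $f_\pm(s)=f(c\pm\sqrt s)$ and $k_\pm=-(\log f_\pm)'$. Here $f_-$ is defined on $[0,c^2)$. A direct computation gives

$$k_\pm(s)=\tfrac12\Big(1\pm\sqrt{s_m/s}\Big)\,\kappa(c\pm\sqrt s),\qquad 2s\,k_+(s)=\frac{\sqrt s}{c+\sqrt s}\,\psi(c+\sqrt s),\tag{6}$$

with $k_-(s_m)=0$. Conditions (S1) and (S2) yield two properties.

- **(P1)** The function $k_+$ is positive and strictly decreasing, and $s\,k_+(s)$ is nondecreasing. In particular, $Nk_+(Ns)\ge k_+(s)$.
- **(P2)** The function $k_-$ is nonpositive on $(0,s_m]$, and positive and increasing on $(s_m,c^2)$.

Define

$$\Lambda(s)=\log\frac{f_-(s)}{Nf_+(Ns)},\qquad\text{so that}\qquad\Lambda'(s)=Nk_+(Ns)-k_-(s).$$

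Then $\Lambda(0)=-\log N$, and (P1) and (P2) imply:

- **(P3)** The derivative $\Lambda'$ is positive on $(0,s_m]$ and strictly decreasing on $[s_m,c^2)$.

### A.2. The function $h$ decreases

By (S1), $f(m+u)\ge f(m-u)$ for $0<u<m$. Since $f$ is also positive beyond $2m$, we have $\mu>m$.

We claim that $M>m$ on $(0,t_*]$. Otherwise $M(t)=m$ for some $t\le t_*$, because $M(0+)=\mu$. Then $a(t)<m$ and $h(t)\ge m$, so

$$b(t)-m\ge r\,(m-a(t))>m-a(t).$$

Together with $f(m+u)\ge f(m-u)$, this gives $M(t)>m$, a contradiction. Hence $h\ge M>m$ on $(0,t_*]$.

Let $D(t)=\log\big[f(a(t))/(Nf(b(t)))\big]$. By (1), $h'$ has the sign of $-D$. At $t_*$, the function $h-M$ reaches zero from above and $M'(t_*)=0$. Thus $h'(t_*)\le0$, that is,

$$D(t_*)\ge0.\tag{7}$$

Suppose that $D(t)=0$ for some $t\in(0,t_*]$. Write $a=a(t)$ and $b=b(t)$, and apply A.1 with $c=h(t)$ and $S=(c-a)^2$. Then $b=c+r\sqrt S$ and $\Lambda(S)=0$.

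If $\Lambda'(S)\le0$, then (P3) gives $\Lambda<0$ on $(S,c^2)$. This would imply

$$rt=\int_{\sqrt S}^cf(c-y)\,dy<N\int_{\sqrt S}^\infty f(c+ry)\,dy=rt,$$

which is impossible. So $\Lambda'(S)>0$. Using $f(a)=Nf(b)$, we get

$$D'(t)=\frac{(\log f)'(a)+r(\log f)'(b)}{rf(b)}=-\frac{2\sqrt S\,\Lambda'(S)}{rf(b)}<0.$$

Every zero of $D$ in $(0,t_*]$ is therefore a strict downcrossing. With (7), this forces $D>0$ on $(0,t_*)$. So $h$ is strictly decreasing on $(0,t_*]$.

### A.3. Removing an outer layer

From now on, $c=c_*$ and $S=(c-a_*)^2$, so that $b_*=c+\sqrt{NS}$. If $S\le s_m$, then $f$ is decreasing on $[a_*,b_*]$ and Theorem A applies. Assume that $S>s_m$.

Let $e(s)=f_-(s)-Nf_+(Ns)$, and let $s_0\in(s_m,S]$ maximise $\Lambda$ on $[0,S]$. By (7), $\Lambda(S)\ge0$. So (P3) shows that $e$ is first negative and then nonnegative on $[0,S]$, and that

$$\Lambda\ge-\log N\ \text{ on }[0,S],\qquad\Lambda\ge0\ \text{ on }[s_0,S].\tag{8}$$

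The equality $M(t_*)=c$ says that $\int_0^Se=0$. Given the sign pattern of $e$,

$$\int_0^sf_-\le\int_0^{Ns}f_+\qquad\text{for }0\le s\le S.\tag{9}$$

On $[s_0,S)$ we have $k_-(s)\ge Nk_+(Ns)>0$ and $e(s)\ge0$. Therefore

$$e'(s)=-k_-(s)f_-(s)+N^2k_+(Ns)f_+(Ns)\le0\qquad\text{on }[s_0,S).$$

Set $s_1=\max(s_0,S/N)$. The measure

$$\int_{\sqrt{s_1}}^{\sqrt S}\big(r\,\delta_{c-y}+\delta_{c+ry}\big)\,rf(c+ry)\,dy$$

is either zero or mixable around $c$, because the vector $(c-y,\dots,c-y,c+ry)$ has average $c$. Subtract this measure from $f\mathbf 1_{[a_*,b_*]}$, and move $c$ to the origin. What remains is a centred density $g$ with

$$g_-=f_-\mathbf 1_{[0,s_1)}+e\,\mathbf 1_{[s_1,S)},\qquad g_+=f_+\mathbf 1_{[0,Ns_1)}.$$

On $[s_1,S)$, the function $e$ is nonnegative, nonincreasing and at most $f_-$. So $g$ is unimodal with mode $-\sqrt{s_m}$. It remains to check conditions (a) and (b) of Proposition 2.

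### A.4. Condition (a)

We follow the sign of $g_+-g_-$ from left to right.

On $[0,s_1)$, the function $\log(f_+/f_-)$ starts at $0$ and has derivative $k_--k_+$. This derivative is negative on $(0,s_m]$ and increasing afterwards. Hence, once $g_+-g_-$ is nonnegative at a point of $(0,s_1)$, it stays so up to $s_1$.

On $[s_1,S)$ we have $g_+=f_+$, because $S\le Ns_1$. There, $g_+-g_-$ has the sign of

$$\frac{f_+(s)+Nf_+(Ns)}{f_-(s)}-1.$$

The fraction exceeds $f_+/f_-$. It is also nondecreasing, since $k_-(s)\ge Nk_+(Ns)\ge k_+(s)$ on this interval.

On $[S,\infty)$ we have $g_-=0$.

Thus $g_+-g_-$ is first negative and then nonnegative on $(0,\infty)$. Its integral is zero because $g$ is centred. This proves (a).

### A.5. A slope estimate

**Lemma 2.** *Let $s_m<s<s_1$, and put $\varrho=f_-(s)/f_+(Ns)$. Then $k_-(s)\le\max(N,\varrho)\,k_+(Ns)$.*

*Proof.* If $s\le s_0$, this follows from $\Lambda'(s)\ge0$. Otherwise $s_0<s<S/N$, and $\varrho\ge N$ by (8). Put

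$$\delta=k_-(s)-Nk_+(Ns)>0,\qquad\zeta=\sqrt{s_m/s}\in(0,1),\qquad y=Ns\,k_+(Ns).$$

We first bound $\delta$ from above. Let $v\in[s,4s]$, an interval contained in $[s_0,S]$. By (6) and (S1),

$$k_-(v)\ge\omega(v)\,k_-(s),\qquad\text{where }\omega(v)=\frac{1-\sqrt{s_m/v}}{1-\zeta}\ge1.$$

As $k_+$ decreases, it follows that $-\Lambda'(v)\ge\omega(v)\delta$. Integrating, and using $\Lambda(4s)\ge0$, we get

$$\frac\varrho N-1\ge\Lambda(s)\ge\delta s\,\frac{3-2\zeta}{1-\zeta}\ge2(1+\zeta)\,\delta s.\tag{10}$$

The last step uses $2\zeta^2-2\zeta+1\ge0$.

We next bound $y$ from below. Let $\xi=r\sqrt s/c$ and $z=c(1+\xi)$. Then $\xi<\sqrt S/c<1$, and

$$m=c(1-\zeta\xi/r)\ge c(1-\zeta\xi/2).$$

By (S2) and (6),

$$\log4\le\log\varrho\le\log\frac{f(m)}{f(z)}=\int_m^z\frac{\psi(x)}x\,dx\le\psi(z)\log\frac zm\le2y\,\frac{1+\xi}\xi\log\frac{1+\xi}{1-\zeta\xi/2}.$$

Both $(1+\xi)\log(1+\xi)/\xi$ and $-(1+\xi)\log(1-\zeta\xi/2)/\xi$ increase with $\xi$. So the right side is at most $4y\log\frac4{2-\zeta}$. By convexity in $\zeta$, this is at most $4y(1+\zeta)\log2$. Hence $2(1+\zeta)y\ge1$.

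Combining this with (10) gives

$$\delta\le\Big(\frac\varrho N-1\Big)\frac ys=(\varrho-N)\,k_+(Ns),$$

which is the claim. $\square$

### A.6. Condition (b)

We have $g_+(Ns)>0$ exactly when $s<s_1$. So let $s_m<s<s_1$. In condition (b), $g_\pm$ may then be replaced by $f_\pm$. The inequality $f_-(s)\ge f_+(Ns)$ is the first part of (8).

Fix $u\in[0,s)$. For $v\in[u,s]$, put

$$N'=\frac{Ns-u}{s-u}\ge N,\qquad P(v)=N'f_+\big(u+N'(v-u)\big),\qquad d(v)=f_-(v)-P(v).$$

After a change of variables, inequality (2) becomes

$$\int_u^sd(v)\,dv\le(s-u)\,d(s).\tag{11}$$

By (9) and condition (a),

$$\int_u^sd=\Big(\int_0^sf_--\int_0^{Ns}f_+\Big)-\int_0^u(f_--f_+)\le0.$$

This proves (11) when $d(s)\ge0$.

Suppose now that $d(s)<0$, which means that $\varrho<N'$. Lemma 2, (P1) and (P2) give, for $u<v\le s$,

$$k_-(v)\le k_-(s)\le N'k_+(Ns)\le N'k_+\big(u+N'(v-u)\big).$$

So $f_-/P$ is nondecreasing on $[u,s]$, and it is smaller than $1$ at $s$. Hence $-d=P\cdot(1-f_-/P)$ is a product of two positive nonincreasing functions. Thus $d$ is nondecreasing, and (11) holds again.

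By Proposition 2, $g$ is mixable around $0$. Adding back the outer layer shows that $f\mathbf 1_{[a_*,b_*]}$ is mixable around $c_*$. This completes the proof of Theorem 1. $\square$

## Appendix B. Remaining proofs

### B.1. Proof of Lemma 1

For $K=2$ the inequality is an identity, so let $K\ge3$. Put $A=(K-1)^{K-1}$ and $B=K^K-KA>0$. By homogeneity, we must show that

$$\Psi(x)=A\sum_kx_k^K+B\prod_kx_k\ge1\qquad\text{on }\Delta_K.$$

On the boundary of $\Delta_K$, this is the power mean inequality for $K-1$ numbers. At the uniform vector, equality holds.

Consider any other interior minimiser, and let $\Pi$ be the product of its coordinates. By the Lagrange conditions, the strictly convex function $\chi(t)=AKt^{K-1}+B\Pi/t$ takes the same value at all coordinates. So the coordinates take exactly two values $u<v$, and $\chi'(u)<0$.

If $u$ occurred twice, replacing $(u,u)$ by $(u+\varepsilon,u-\varepsilon)$ would change $\Psi$ by $\varepsilon^2\chi'(u)+O(\varepsilon^4)$, which is negative for small $\varepsilon$. The minimiser is therefore proportional to a permutation of $(t,1,\dots,1)$, with $0<t<1$.

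It remains to show that $J(t)=A(K-1+t^K)+Bt-(K-1+t)^K$ is nonnegative on $[0,1]$. We have $J(0)=J(1)=J'(1)=0$, and

$$J''(t)=K(K-1)\big(At^{K-2}-(K-1+t)^{K-2}\big).$$

This is negative at $0$ and changes sign at most once. It is positive at $1$, because $(K-1)(1-1/K)^{K-2}\ge2(K-1)/K>1$. So $J$ is concave and then convex. It is nonnegative on the convex part, since $J(1)=J'(1)=0$. It is then nonnegative at both ends of the concave part, and hence throughout. $\square$

### B.2. Proof of Theorem 3

Rescale so that $\mu=1$. Let $\gamma(x)=x-1-\log x$ and $\gamma_+=\gamma\,\mathbf 1_{(1,\infty)}$. The gap of an unbiased estimate $R$ is $\mathbb E\gamma(R)$. We use Potter's bounds and Karamata's theorem as in Bingham, Goldie and Teugels (1987, Section 1.5).

*A lower bound for every marginal.* The function $\gamma_+$ is convex and vanishes at $0$, so it is superadditive. Using this and then Jensen's inequality in the coefficients, we get, for every $Q$ and $\boldsymbol\alpha$,

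$$\mathbb E\gamma(\boldsymbol\alpha^T\mathbf w)\ge\sum_k\mathbb E\gamma_+(\alpha_kw)\ge K\,\mathbb E\gamma_+(w/K)=K\int_1^\infty\Big(1-\frac1x\Big)\bar F(Kx)\,dx=:B_K.\tag{12}$$

Thus $\mathcal G_K^*\ge B_K$.

*An upper bound for skewed densities.* Let $T_K=\mathbb E[w;\,w>b_*]$. Since $b_*\ge F^{-1}(1-1/K)\to\infty$, we have $T_K\to0$. On $(0,t_*)$ we have $h\le a_*+b/K$, and $a_*<c_*$. Hence

$$0<1-c_*=K\int_0^{t_*}(h-c_*)\le T_K.$$

Moreover,

$$\frac{b_*-a_*}K=c_*-a_*\ge\mathbb E[(w-1)_+;\,w\le b_*],$$

which stays bounded away from zero. Therefore $Kt_*=K\bar F(b_*)=O(T_K)\to0$. It follows that $a_*\to0$ and $b_*/K\to1$.

Since $R_K^*\ge c_*$ and $\gamma_+$ is nondecreasing and $1$-Lipschitz, Theorem 1 gives

$$\mathcal G_K^*\le\gamma(c_*)+K\int_0^{t_*}\gamma_+(h)\le O(T_K^2)+B_K+a_*K\bar F(b_*).\tag{13}$$

*Part 1.* By (12) and (13),

$$\gamma(2)\,K\bar F(2K)\le\mathcal G_K^*=O\big(\mathbb E[w;\,w>K/2]\big).$$

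For log-normal weights, the logarithms of both bounds are equivalent to $-(\log K)^2/(2\sigma^2)$. For any skewed density with finite variance, the upper bound is $o(1/K)$. On the other hand, the central limit theorem and Fatou's lemma give $\liminf K\mathcal G_K^{\rm iid}\ge\operatorname{Var}(w)/2>0$.

*Part 2.* By Potter's bounds and dominated convergence,

$$B_K\sim K\bar F(K)\int_1^\infty\Big(1-\frac1x\Big)x^{-\theta}\,dx=\frac{K\bar F(K)}{\theta(\theta-1)}.$$

In the skewed case, Karamata's theorem gives $T_K=O(K\bar F(K))$, so (12) and (13) yield $\mathcal G_K^*\sim B_K$. It remains to show that

$$\mathcal G_K^{\rm iid}\sim\frac{\pi}{\sin(\pi(\theta-1))}\,K\bar F(K).\tag{14}$$

Slow rates of this kind for independent samples are known in free energy estimation (Zuckerman and Woolf, 2002). We derive the constant directly.

Let $\varphi(u)=\mathbb Ee^{-uw}$ and $\eta(u)=u+\log\varphi(u)\ge0$. As $u\to0$, we have $\varphi(u)-1+u\sim|\Gamma(1-\theta)|\,\bar F(1/u)$ (Bingham, Goldie and Teugels, 1987, Theorem 8.1.6). Since $\theta<2$, the function $\eta$ has the same equivalent. By (5),

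$$\mathcal G_K^{\rm iid}=\int_0^\infty e^{-s}\big(e^{K\eta(s/K)}-1\big)\frac{ds}s.$$

Choose $\delta>0$ small enough that $\eta(u)\le u/2$ and Potter's bounds hold on $(0,\delta]$.

The range $s>\delta K$ contributes at most $\varphi(\delta)^{K-1}\int_\delta^\infty\varphi(u)\,du/u$. This integral is finite because $\mathbb E|\log w|<\infty$, so the contribution is exponentially small.

On $s\le\delta K$, the integrand is at most $e^{-s/2}K\eta(s/K)/s$. After division by $K\bar F(K)$, it is bounded by a constant multiple of $(1+s)e^{-s/2}$, and it converges pointwise to $|\Gamma(1-\theta)|\,s^{\theta-1}e^{-s}$. The limiting integral is

$$|\Gamma(1-\theta)|\,\Gamma(\theta)=\frac{\pi}{\sin(\pi(\theta-1))},$$

which proves (14). $\square$

## References

Agrawal, S., Ding, Y., Saberi, A. and Ye, Y. (2012). Price of correlations in stochastic optimization. *Operations Research* 60, 150–162.

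Beiglböck, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability* 44, 42–106.

Bernard, C., Jiang, X. and Wang, R. (2014). Risk aggregation with dependence uncertainty. *Insurance: Mathematics and Economics* 54, 93–108.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Branchini, N. and Elvira, V. (2024). Generalizing self-normalized importance sampling with couplings. arXiv:2406.19974.

Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *International Conference on Learning Representations*.

Daudel, K., Benton, J., Shi, Y. and Doucet, A. (2023). Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. *Journal of Machine Learning Research* 24.

Domke, J. and Sheldon, D. (2019). Divide and couple: using Monte Carlo variational objectives for posterior approximation. *Advances in Neural Information Processing Systems*.

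Farell, R. (2026). How should parallel Langevin chains share noise? arXiv:2611.19784.

Huang, C.-W., Sankaran, K., Dhekane, E., Lacoste, A. and Courville, A. (2019). Hierarchical importance weighted autoencoders. *International Conference on Machine Learning*.

Mattei, P.-A. and Frellsen, J. (2022). Uphill roads to variational tightness: monotonicity and Monte Carlo objectives. arXiv:2201.10989.

Mattei, P.-A. and Garreau, D. (2025). Are ensembles getting better all the time? *Journal of Machine Learning Research* 26.

Puccetti, G., Wang, B. and Wang, R. (2012). Advances in complete mixability. *Journal of Applied Probability* 49, 430–440.

Puccetti, G., Wang, B. and Wang, R. (2013). Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. *Insurance: Mathematics and Economics* 53, 821–828.

Rüschendorf, L. and Uckelmann, L. (2002). Variance minimization and random variables with constant sum. In *Distributions with Given Marginals and Statistical Modelling*. Kluwer.

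Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis* 102, 1344–1360.

Wang, R. (2015). Current open questions in complete mixability. *Probability Surveys* 12, 13–32.

Wen, J. and Wang, W.-L. (2006). The optimization for the inequalities of power means. *Journal of Inequalities and Applications* 2006.

Zuckerman, D. M. and Woolf, T. B. (2002). Theory of a systematic computational error in free energy differences. *Physical Review Letters* 89, 180602.
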